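# Perturbative Algorithm Configurators with Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The harmonic mutation operator tunes a parameter with $\phi$ values in $O(\log^2\phi)$ expected comparisons on approximately unimodal landscapes, provided that every comparison is correct. We ask what remains of this speed-up when comparisons err with probability $p$. For constant $p<1/2$ we prove that the expected time becomes $\Theta(\phi/\log^{1/p-2}\phi)$. On mildly rugged landscapes and for small $p$, a steeper power law takes time $\phi^{\Theta(\sqrt p)}$, and no operator with non-increasing step probabilities improves the order of this exponent on any landscape. The remedy fails once the ruggedness exceeds a constant. We construct approximately unimodal landscapes that amplify an arbitrarily small error probability to a constant and force an almost linear time on every power law. Finally, we give a sharp threshold for the number of runs per comparison that restores a polylogarithmic time.

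## 1 Introduction

An algorithm configurator searches for parameter values with which a target algorithm performs well. Perturbative configurators such as ParamILS [10] and ParamRLS [8] mutate a current configuration and keep the winner of a comparison between parent and offspring. The comparison rests on finitely many runs of a typically randomised algorithm, so the worse configuration sometimes wins.

Hall, Oliveto and Sudholt [9] equipped ParamRLS with harmonic step sizes and called the result ParamHS. They proved that it tunes a parameter with $\phi$ values in $O(\alpha\log^2\phi)$ expected comparisons if the landscape is unimodal up to a factor $\alpha$ in the distance to the optimum. The default operators need linear time. Dietzfelbinger, Rowe, Wegener and Woelfel [3] had shown that no fixed step distribution beats the order $\log^2\phi$ on a monotone landscape. Harmonic steps are also efficient for multi-valued OneMax [4] and optimal among static distance-unbiased sorting rules [1]. All these results assume correct comparisons.

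With errors, steps of length one are known to keep a linear bound [8], and uniform mutation has been studied for duelling bandits [2]. For sorting, Gavenčiak, Geissmann and Lengler [7] found that long swaps converge faster than short ones, but to worse solutions. Closest in spirit is Sudholt's analysis of noisy LeadingOnes [12], where one error can undo many improvements. Binary search with backtracking tolerates constant noise [6], but it keeps information that a perturbative configurator discards. For ParamHS, experiments on small parameter spaces suggest that the speed-up persists with few runs per comparison [9]. To our knowledge, this has not been analysed.

In this paper we determine how errors affect ParamHS and which operator should replace it. We first prove a lower bound of $\phi^{\Omega(\sqrt p)}$ for every landscape and every operator that never prefers a longer step to a shorter one. We then find the exact order of the expected time of ParamHS, which is almost linear for every constant $p>0$. Next we show that step probabilities proportional to $d^{-1-s}$, with $s=\Theta(\sqrt p)$, match the general lower bound up to the constant in the exponent whenever $\alpha\le2$. This class contains the RLS$_k$ landscape considered in [9].

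Without errors, $\alpha$ only contributes a constant factor, so one might expect the same for larger $\alpha$. We prove that this is false. For a large enough constant $\alpha$, every power law needs time $\Omega(\phi^{0.99})$ in the worst case, however small the constant $p>0$ is. The worst-case exponent is therefore discontinuous at $p=0$.

## 2 Preliminaries

**The Landscape.** We minimise a function $f$ on $\phi\ge2$ consecutive integers with a unique optimum. After a shift and a reflection, the optimum is $0$ and the parameter space is $\{m-\phi+1,\dots,m\}$ with $m\ge(\phi-1)/2$. We call $f$ *$\alpha$-approximately unimodal* if $f(x)<f(y)$ whenever $|y|>\alpha|x|$. This is $(\alpha,1)$-approximate unimodality in the sense of [9].

**The Configurator.** ParamRLS starts at a uniformly random value $X_0$. In each iteration it draws $d\in\{1,\dots,\phi-1\}$ from a fixed distribution $\mu$ and proposes $y=x\pm d$, where $x$ is the current value and the sign is uniform. Infeasible proposals are discarded. (The operator in [9] is described as trying both signs. We use a random sign, as the analysis there does.)

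Let $T$ be the number of iterations until the optimum is sampled.

**The Mutation Operators.** An operator is *monotone* if $\mu(1)\ge\mu(2)\ge\cdots$. Examples are the $\ell$-step operator and the *$s$-power law*
$$\mu(d)=d^{-1-s}/Z,\qquad Z=\sum_{d=1}^{\phi-1}d^{-1-s},\qquad s\ge0.$$
ParamHS is the case $s=0$. For bit strings, power-law mutation was proposed in [5]. A monotone operator makes a feasible proposal with probability at least $1/4$, so $\mathrm E[T]$ is within a factor of $4$ of the expected number of comparisons.

**The Noise.** Let $a(x,y)$ be the probability that the proposal $y$ replaces $x$, and put $q=1-p$. *Noise $p$* means that $a(x,y)=q$ if $y$ is better than $x$, that $a(x,y)=p$ if it is worse, and that $a(x,y)\in[p,q]$ for ties. *Noise at most $p$* only requires $a(x,y)\ge q$ in the first case and $a(x,y)\le p$ in the second. As the process stops when the optimum is sampled, we always reset $a(x,0)=1$.

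The drift of a function $g$ at $x$ is
$$\Delta g(x)=\sum_{y\ne x}\tfrac12\mu(|y-x|)\,a(x,y)\,(g(y)-g(x)),$$
where $y$ ranges over feasible values. Every stopping time $\tau\le T$ satisfies
$$\mathrm E[g(X_\tau)]-\mathrm E[g(X_0)]=\mathrm E\Big[\sum_{t<\tau}\Delta g(X_t)\Big].\tag{1}$$
The following lemma adapts arguments from [9].

**Lemma 1.**

(a) *Every operator has $\mathrm E[T]\ge\phi/(8\sum_d d\mu(d))$.*

(b) *Let $\alpha$ and $s$ be constants. Without noise, the $s$-power law optimises every $\alpha$-approximately unimodal landscape, from every initial value, in expected time $O(\log^2\phi)$ if $s=0$ and $O(\phi^s)$ if $s>0$.*

*Proof.* For (a), apply (1) to $g(x)=|x|$ and use $\mathrm E|X_0|\ge\phi/8$.

For (b), let $\rho$ be the number of values strictly better than the current value $x$. Then $\rho\ge|x|/\alpha$, and the same argument places all better values within distance $\alpha\rho$ of $0$. One of the best $\lceil\rho/2\rceil$ values is therefore proposed with probability at least $(2\alpha\rho)^{-s}/(8\alpha Z)$. This at least halves $\rho$, and $\rho$ never increases. Summing the waiting times proves the claim. ∎

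## 3 A General Lower Bound for Monotone Mutation Operators

Long steps are needed to approach the optimum quickly, but a wrongly accepted long step destroys earlier progress. The first theorem shows that no monotone operator escapes this conflict. It makes no assumption on the landscape, and both $p$ and $\mu$ may depend on $\phi$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $\mu$ is monotone and every feasible proposal is accepted with probability at least $p>0$, then $\mathrm E[T]\ge c\,\phi^{c\sqrt p}$.*

*Proof.* As $\mathrm E[T]\ge1/2$, we may assume that $\phi$ is large. Let $n=\lceil\log_2\phi\rceil$, and let $G(x)$ be the expected number of visits to $x$ before time $T$. For $0\le j\le n$ define
$$A_j=1+\sum_{0<|x|\le2^j}G(x),\qquad R_j=\sum_d\mu(d)\min\{1,d/2^j\},\qquad v_j=2^{-j}\sum_{d\le2^j}d\mu(d).$$
The $A_j$ are non-decreasing and end at $A_n=1+\mathrm E[T]$. The $R_j$ are non-increasing, with $R_0=1$ and, by Lemma 1(a), $R_n\ge1/(16\,\mathrm E[T])$. The definitions give $v_j\le2(R_j-R_{j+1})$, and monotonicity gives $\mu(2^j)\le2^{1-j}v_j$.

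Put $C=\sum_{k\ge2}k^22^{6-k}e^{k/16}$ and $\eta=\sqrt{p/(32C)}\le1/16$. We show that $A_n/R_n>e^{\eta n/2}$. This implies $48\,\mathrm E[T]^2\ge\phi^{\eta/2}$ and hence the theorem.

Suppose otherwise, and let $i$ maximise $e^{-\eta j}A_j/R_j$ over $0\le j\le n$. The maximum is at least $1$, so $i\le n/2$. For $1\le k\le n-i$, maximality yields
$$A_{i+k}\le e^{\eta k}A_i,\qquad R_{i+k}\ge(1-\eta k)R_i,\qquad v_{i+k-1}\le2\eta kR_i.$$
Let $r=2^i\le\sqrt{2\phi}$ and $g(x)=\min\{1,\max\{0,|x|/r-1\}\}$. We bound the drift of $g$ in three regions.

- Let $0<|x|\le r$. Steps longer than $4r$ have total probability $R_{i+2}-v_{i+2}\ge(1-8\eta)R_i\ge R_i/2$. By monotonicity, at least a quarter of this belongs to lengths at most $\phi/3$. In the positive direction these steps are feasible and raise $g$ from $0$ to $1$. Hence $\Delta g(x)\ge pR_i/16$.
- Let $r<|x|\le4r$. Only steps towards $0$ of length $d\le8r$ decrease $g$, each by at most $d/r$. Hence $\Delta g(x)\ge-4v_{i+3}\ge-32\eta R_i$.
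- Let $2^{k-1}r<|x|\le2^kr$ with $k\ge3$. Fewer than $4r$ values have $g<1$, and all are at distance at least $2^{k-2}r$ from $x$. Hence $\Delta g(x)\ge-2r\mu(2^{k-2}r)\ge-2^{5-k}k\eta R_i$.

Give the second region the index $k=2$. Then region $k\ge2$ has drift at least $-2^{6-k}k\eta R_i$, and its expected number of visits is at most $A_{i+k}-A_i\le\eta ke^{k/16}A_i$. By (1),
$$-\tfrac12\ge-\mathrm E[g(X_0)]=\sum_xG(x)\Delta g(x)\ge(A_i-1)\frac{pR_i}{16}-C\eta^2A_iR_i.$$
Since $pR_i/16\le1/2$, it follows that $C\eta^2\ge p/16$. This contradicts the choice of $\eta$. ∎

## 4 Performance of the Harmonic Operator under Noise

The harmonic operator gives equal weight to all orders of magnitude. Near the optimum, most of them are harmful. As a result, its expected time is far above the bound of Theorem 1.

**Theorem 2.** *Let $0<p<1/2$ and $\alpha\ge1$ be constants. With noise $p$, ParamHS has*
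$$\mathrm E[T]=\Theta\!\left(\frac{\phi}{\log^{1/p-2}\phi}\right)$$
*on every $\alpha$-approximately unimodal landscape. The lower bound holds on every landscape.*

*Proof.* We may assume $\alpha\ge2$. For the lower bound we put $\alpha=2$. Let $\nu=q/p$, let $n_k\in\{1,2\}$ be the number of values at distance $k$ from the optimum, and let
$$U(r)=\sum_{r<k\le m}n_k/k.$$
Both $U(0)$ and $Z$ are $\Theta(\log\phi)$.

For a constant $\kappa\ge4(\nu+1)$ to be fixed later, we use $W=U+\kappa$ for the upper bound and $W=\max\{U-\kappa,\kappa\}$ for the lower bound. In both cases the potential is
$$V(0)=qW(0)^{-\nu},\qquad V(\pm r)=\frac{\nu}{r}\,W(r)^{-\nu-1}\quad(r\ge1).$$
The function $rV(r)$ is non-decreasing. Bernoulli's inequality gives
$$\Big(\frac{W(r+1)}{W(r)}\Big)^{\nu+1}\ge1-\frac1{2(r+1)}\ge\sqrt{\frac r{r+1}},$$
so $\sqrt r\,V(r)$ is non-increasing for $r\ge1$. Also $V(0)\ge V(1)$ for large $\phi$. Until $\kappa$ is fixed, implicit constants depend only on $p$ and $\alpha$.

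Call $r\ge1$ *regular* if we are proving the upper bound or if $U(r)\ge2\kappa$. For regular $r$ and $k\le r$, Taylor's formula gives
$$W(k)^{-\nu}-W(k-1)^{-\nu}=n_kV(k)+O(k^{-2}W(k)^{-\nu-2}).$$
Summing over $k$, we obtain
$$W(0)^{-\nu}+\sum_{0<|y|\le r}V(y)=W(r)^{-\nu}+O(rV(r)).\tag{2}$$

Let $r=|x|$ be regular. We split the sum
$$2Z\Delta V(x)=\sum_{y\ne x}a(x,y)\frac{V(y)-V(r)}{|y-x|}$$
into three parts.

*Middle part, $r/\alpha\le|y|\le\alpha r$.* The monotonicity of $V(r)$ and of $rV(r)$ gives $|V(y)-V(r)|\le V(r)|y-x|/|y|$. This part is $O(V(r))$ in absolute value, whatever the acceptance probabilities are.

*Inner part, $|y|<r/\alpha$.* Suppose that these values are better than $x$. We have $1/|y-x|=1/r+O(|y|/r^2)$ and $|y|V(y)\le rV(r)$. The values with $r/\alpha\le|y|\le r$ contribute $O(rV(r))$ to (2). So the inner part equals
$$\frac qrW(r)^{-\nu}+O(V(r))=pW(r)V(r)+O(V(r)).$$

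*Outer part, $|y|>\alpha r$.* Suppose that these values are worse than $x$. We have $1/|y-x|=1/|y|+O(r/y^2)$ and $V(y)\le V(r)\sqrt{r/|y|}$. So the outer part equals $-pU(r)V(r)+O(V(r))$.

On an $\alpha$-approximately unimodal landscape both suppositions hold. Hence, for a constant $C$ independent of $\kappa$,
$$p(W(r)-U(r))-C\;\le\;\frac{2Z\Delta V(x)}{V(r)}\;\le\;p(W(r)-U(r))+C.\tag{3}$$
On any other landscape the inner and outer parts can only be smaller, so the second inequality remains valid. Now fix $\kappa=\max\{4(\nu+1),(C+1)/p\}$.

For the upper bound, (3) gives $2Z\Delta V(x)\ge V(m)=\Omega(1/\phi)$ for all $x\ne0$. By (1),
$$\mathrm E[T]=O(V(0)\,\phi Z)=O(\phi\log^{1-\nu}\phi).$$

For the lower bound, (3) gives $\Delta V(x)\le0$ if $|x|$ is regular. All other $r$ satisfy $\ln\frac{m+1}{r+1}\le U(r)<2\kappa$, so $r=\Omega(\phi)$ and $V(r)=O(1/\phi)$. Together with (2), this shows $\sum_yV(y)=O(1)$. For these $r$ the inner and middle parts are therefore $O(1/\phi)$, and the outer part is not positive.

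Thus $\Delta V\le O(1/(\phi Z))$ everywhere, while $\mathrm E[V(X_0)]=O(1/\phi)$. By (1), $\mathrm E[T]=\Omega(\phi\log^{1-\nu}\phi)$. Finally, $\nu-1=1/p-2$. ∎

## 5 Performance of Power-Law Operators

### 5.1 Mildly Rugged Landscapes

Intuitively, under an $s$-power law with small $s$, wrongly accepted long steps are about $p/s$ times as frequent as useful steps. Each loses about $1/s$ orders of magnitude. This suggests choosing $s$ proportional to $\sqrt p$.

**Theorem 3.** *There is an absolute constant $s_0>0$ such that the following holds whenever $0<s\le s_0$ and $s\ge60\sqrt p$. With noise at most $p$, the $s$-power law optimises every $2$-approximately unimodal landscape in expected time $O(\phi^s/s^2)$. The implicit constant is absolute.*

Choosing $s=\max\{60\sqrt p,1/\ln\phi\}$ and recalling Theorem 1 gives the following.

**Corollary 1.** *On every $2$-approximately unimodal landscape with noise $0<p\le(s_0/60)^2$, the best monotone operator has an expected time between $\Omega(\phi^{c\sqrt p})$ and $O(\phi^{60\sqrt p}\log^2\phi)$. For constant $p$ this is $\phi^{\Theta(\sqrt p)}$.*

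*Proof of Theorem 3.* Assume $s\le1/2$. Let $\theta=s/2$ and $g(x)=|x|^\theta/\theta$. We treat $x>0$, as the other case is symmetric. With
$$\Lambda(u)=\frac{|u|^\theta-1}{\theta\,|u-1|^{1+s}}$$
we have $2Zx^\theta\Delta g(x)=\frac1x\sum_ya(x,y)\Lambda(y/x)$.

The values $0\le y<x/2$ are feasible and better than $x$. The values with $|y|>2x$ are worse. Dropping the remaining terms with $|y|\le x$, which are not positive, we get $2Zx^\theta\Delta g(x)\le S_1+S_2+pS_3$, where
$$S_1=\frac qx\sum_{0\le y<x/2}\Lambda(y/x),\qquad S_2=\frac1x\sum_{x<|y|\le2x}\Lambda(y/x),\qquad S_3=\frac1x\sum_{|y|>2x}\Lambda(y/x).$$
Here the sums range over all integers. Since $|u-1|\ge|u|/2$ for $|u|>2$, comparison with an integral gives
$$S_3\le18\int_1^\infty\frac{u^\theta-1}{\theta u^{1+s}}\,du=\frac{36}{s^2}.$$
Thus $pS_3\le0.01$.

On $(1,2]$ we have $\Lambda(u)\le(u-1)^{-1/2}$, and on $[-2,-1)$ we have $\Lambda(u)\le1$. In particular $S_2\le3$. Now let $s\to0$ and $x\to\infty$, at arbitrary relative rates. Then $q\to1$ and $\Lambda(u)\to\ln|u|/|u-1|$. Fatou's lemma and dominated convergence yield
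$$\limsup S_1\le\int_0^{1/2}\frac{\ln u}{1-u}\,du=-\frac{\pi^2}{12}-\frac{\ln^22}2,$$
$$\lim S_2=\int_1^2\frac{\ln u}{u-1}\,du+\int_1^2\frac{\ln u}{u+1}\,du\le\frac{\pi^2}{12}+\ln2-\frac12.$$
The two bounds add up to $-(1-\ln2)^2/2<-0.04$. So there are absolute constants $x_0$ and $s_0$ such that $S_1+S_2\le-0.04$ for $x\ge x_0$ and $s\le s_0$.

For $x<x_0$, the term $y=0$ alone gives $S_1\le-1/(sx_0)$. After decreasing $s_0$, the bound $S_1+S_2\le-0.04$ holds for these $x$ too.

Hence $\Delta g(x)\le-0.03\,\phi^{-\theta}/(2Z)$ for all $x\ne0$. Since $g\le\phi^\theta/\theta$ and $Z\le1+1/s$, the claim follows from (1). ∎

### 5.2 Rugged Landscapes

Theorem 3 does not extend to all constants $\alpha$. In the next result it is essential that $\alpha$ is chosen before $p$ and $s$.

**Theorem 4.** *For every $\varepsilon>0$ there is an $\alpha$ with the following property. For all constants $0<p<1/2$ and $s\ge0$, there are $\alpha$-approximately unimodal landscapes on which the $s$-power law with noise $p$ has $\mathrm E[T]=\Omega(\phi^{1-\varepsilon})$.*

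For example, take $s=\varepsilon=0.01$. By Lemma 1(b), the worst-case time is $O(\phi^{0.01})$ for $p=0$. It is $\Omega(\phi^{0.99})$ for every constant $p>0$.

The idea is to put bad values next to the locally best ones, at about $1/p$ different length scales. Errors at each scale then account for a fraction of order $p$ of the time. Altogether the configurator spends a constant fraction of its time at locally bad values. From there it accepts long steps away from the optimum without making any further error.

To make this precise, let $\zeta=\sum_{d\ge1}d^{-1-s}$ and $w(d)=|d|^{-1-s}/(2\zeta)$. A *pattern* is a $P$-periodic function $\xi$ on $\mathbb Z$ that takes each of the values $0,1/P,\dots,(P-1)/P$ once per period. Its *residue chain* proposes a step $d\in\mathbb Z\setminus\{0\}$ with probability $w(d)$, and accepts it with probability $q$ if $\xi$ decreases and $p$ otherwise. Modulo $P$ this is an irreducible Markov chain. We denote its stationary distribution by $\pi$.

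At $x$, a uniformly random residue would be accepted with probability $p+(1-2p)\xi(x)$. The next lemma bounds the average of this quantity independently of $p$.

**Lemma 2.** *For all $0<s<1$ and $0<p<1/2$ there are patterns of arbitrarily large period with*
$$p+(1-2p)\,\mathrm E_\pi[\xi]\ge2^{-15}(1-s).$$

*Proof.* Choose a multiple $B$ of $8$ with $B^s\ge2$ and $\sum_{j\le B/8}j^{-1-s}\ge\zeta/2$. For all $K\ge1$ we then have
$$\sum_{j\le B/8}w(4jK)\ge K^{-1-s}/64.\tag{4}$$
Take any integer $L\ge1/p$ and put $P=B^{L+1}$.

*The pattern.* Tile $\mathbb Z$ with intervals of length $P$, called *cells of level $L$*. For $k=L,\dots,1$, cut every cell of level $k$ into $B$ pieces of length $B^k$, labelled cyclically
$$\text{cell},\ \text{high},\ \text{low},\ \text{high}.$$
The pieces of the first kind are the cells of level $k-1$. Each run high, low, high is a *triple of level $k$*. Points in cells of level $0$ are *deep*. Every integer is thus high, low or deep, and at least a quarter of each cell is not high.

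Let $h$ be the piecewise linear function through
$$(0,0),\quad(\tfrac12,\tfrac92),\quad(1,-1),\quad(2,-1),\quad(\tfrac52,\tfrac92),\quad(3,0).$$
We define a potential $\chi$. It is $0$ on deep points. On a triple with piece length $K$, it equals $K^sh((j-\frac12)/K)$ at the $j$-th point. In particular, $\chi=-K^s$ on the low piece.

The function $h$ is symmetric, with $\int_0^th\ge0$ for all $t\in[0,3]$ and $\int_0^3h=3$. As $K$ is even, the midpoint rule is exact. So the partial sums of $\chi$ over a triple, from either end, are non-negative, and the full sum is $3K^{1+s}$.

List the points of one period as follows: first the non-high points by decreasing $\chi$, then the high points by decreasing $\chi$, with ties broken arbitrarily. Let $\xi$ increase along this list. All high points have $\xi\ge1/4$.

*The drift without selection.* Let $F(x)=\sum_{y\ne x}w(y-x)(\chi(y)-\chi(x))$. Write $\chi$ as the sum of its restrictions to the triples, each extended by zero, and consider the contribution to $F(x)$ of a triple with piece length $K$.

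If the triple does not contain $x$, summation by parts shows that it contributes at least $3K^{1+s}w(D)>0$, where $D$ is the distance from $x$ to its far end. If it contains $x$, we use that $h$ is $11$-Lipschitz and has a range of length less than $11$. The contribution is then at least
$$-\frac{11K^s}{\zeta}\sum_{d\ge1}d^{-1-s}\min\{1,d/K\}\ge-\frac{11}{\zeta s(1-s)}\ge-C_s,\qquad C_s=\frac{11}{1-s}.$$
Hence $F\ge-C_s$ everywhere.

Now let $x$ be deep. For each $1\le k\le L$, its cell of level $k$ has at least $B/8$ triples of level $k$ on one side of $x$. The $j$-th nearest lies within distance $4jB^k$. By (4), each level contributes at least $3/64$, so $F(x)\ge3L/64$.

*The drift in the residue chain.* At a non-high point $x$, the drift of $\chi$ is $pF(x)+(1-2p)Q(x)$, where
$$Q(x)=\sum_{y\text{ not high}}w(y-x)\max\{0,\chi(y)-\chi(x)\}.$$
We distinguish the three kinds of points.

- If $x$ is deep, the drift is at least $3pL/64\ge2^{-9}$.
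- Let $x$ be low, in a triple of level $k$, and put $K=B^k$. At least $B/8$ cells of level $k-1$ lie on one side of $x$, the $j$-th within distance $4jK$. Each has at least $K/4$ non-high points, and these satisfy $\chi\ge-(K/B)^s\ge-K^s/2$. By (4), $Q(x)\ge2^{-9}$. The drift is at least $(1-2p)2^{-9}-pC_s$.
- If $x$ is high, every proposal that is accepted with probability $p$ instead of $q$ has $\chi(y)\le\chi(x)$. The drift is at least $qF(x)\ge-C_s$.

In all cases the drift is at least $2^{-9}-(C_s+1)(p+\mathbf 1[x\text{ is high}])$. Its mean under $\pi$ is zero. The stationary probability $\omega$ of the high points therefore satisfies $p+\omega\ge2^{-9}(1-s)/12$. The lemma follows from
$$p+(1-2p)\,\mathrm E_\pi[\xi]\ge p+(1-2p)\omega/4\ge(p+\omega)/4.\qquad∎$$

We now superimpose the pattern on a slope. To average over the short steps, we add a small periodic correction to the potential. This is the standard perturbed test function method [11].

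*Proof of Theorem 4.* We may assume $\varepsilon\le1/2$. The case $s=0$ follows from Theorem 2, and the case $s\ge1-\varepsilon$ from Lemma 1(a). So let $0<s<1-\varepsilon$, and put
$$\lambda=1-\varepsilon/2,\qquad\theta=\lambda-s\in[\varepsilon/2,\lambda],\qquad\Lambda(u)=\frac{u^{-\theta}-1}{|u-1|^{1+s}}.$$

*Choice of $\alpha$.* For $M\ge2$, the substitution $u\mapsto1/u$ on $[1,M]$ gives
$$\int_0^M\Lambda(u)\,du=\int_0^{1/M}\Lambda(u)\,du-\int_{1/M}^1\Lambda(u)(u^{-\varepsilon/2}-1)\,du.$$
The first integral on the right is at most $4\int_0^{1/M}u^{-\lambda}du$. The second is at least $\int_{1/2}^1(u^{-\varepsilon/2}-1)^2du$. Moreover, uniformly in $s$, we have $|\Lambda(u)|=O(u^{-\lambda})$ near $0$ and $|\Lambda(u)|=O(|u-1|^{\varepsilon-1})$ near $1$. So there are positive constants $M,\eta,C$, depending only on $\varepsilon$, with
$$\int_0^M\Lambda(u)\,du\le-\eta,\qquad\int_0^M|\Lambda(u)|(1+|\ln u|)\,du\le C.\tag{5}$$
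Let $\gamma=2^{-15}\varepsilon$ and $\alpha=\exp(2C/(\gamma\eta))$. From here on, implicit constants may depend on $\varepsilon$, $p$ and $s$.

*The landscape.* Take a pattern from Lemma 2 with $P\ge\ln\alpha$, and define
$$f(x)=x\,\alpha^{\xi(x)}\qquad(x\ge0).$$
Since $x\le f(x)\le\alpha x$, its restriction to $\{0,\dots,\phi-1\}$ is $\alpha$-approximately unimodal.

A value $y=ux>0$ is better than $x$ exactly if $\xi(y)<\xi(x)-\log_\alpha u$. Let $\bar a_x(u)$ be $p$ plus $1-2p$ times the fraction of residues $y$ that satisfy this inequality. Then
$$\bar a_x(1)=p+(1-2p)\xi(x),\qquad|\bar a_x(u)-\bar a_x(1)|\le\frac{1+|\ln u|}{\ln\alpha}.$$
The function $J(x)=\int_0^M\bar a_x(u)\Lambda(u)\,du$ is $P$-periodic. By (5) and Lemma 2,
$$\bar J:=\mathrm E_\pi[J]\le-\gamma\eta+C/\ln\alpha=-\gamma\eta/2.$$
As $\bar J-J$ has mean zero under $\pi$, there is a periodic function $\psi$ whose drift in the residue chain is $(\bar J-J)/(2\zeta)$. Adding a constant makes $\psi\ge0$.

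Our potential is $V=V_0+V_1$, where
$$V_0(x)=x^{-\theta},\qquad V_1(x)=x^{-\lambda}\psi(x)\qquad(x\ge1),$$
and $V_0(0)=1$, $V_1(0)=0$.

*Drift on the half-line.* We first ignore the upper end of the parameter space and consider
$$\mathcal Dg(x)=\sum_{y\ge0,\,y\ne x}|y-x|^{-1-s}a(x,y)(g(y)-g(x)).$$
Let $x\to\infty$ within a residue class.

In $x^\lambda\mathcal DV_0(x)$, the terms with $y>Mx$ are negative and the term $y=0$ tends to zero. The rest is
$$\frac1x\sum_{1\le y\le Mx,\ y\ne x}a(x,y)\Lambda(y/x).$$
Splitting by the residue of $y$ gives $P$ Riemann sums of mesh $P/x$. They converge, because the integrands are piecewise continuous apart from integrable power singularities at $0$ and $1$. Hence $x^\lambda\mathcal DV_0(x)\le J(x)+o(1)$.

In $x^\lambda\mathcal DV_1(x)$, the terms with $y<x/2$ total $O(x^{-s})$, since $\lambda<1$. A term with $y=x+d\ge x/2$ equals
$$|d|^{-1-s}a(x,x+d)\big((1+d/x)^{-\lambda}\psi(x+d)-\psi(x)\big)=O(|d|^{-1-s}).$$
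Fix $d$. If $P$ divides $d$, this term tends to zero. Otherwise, for large $x$, the comparison is decided by $\xi$ alone. By dominated convergence and the choice of $\psi$, we get $x^\lambda\mathcal DV_1(x)=\bar J-J(x)+o(1)$.

Adding the two estimates, we find constants $x_0$ and $c_1>0$ with $\mathcal DV(x)\le-c_1x^{-\lambda}$ for all $x\ge x_0$.

*Drift on the parameter space.* For $x_0\le x<\phi$, removing the infeasible proposals gives
$$2Z\Delta V(x)\le\mathcal DV(x)+\sum_{y\ge\phi}(y-x)^{-1-s}\max\{0,V(x)-V(y)\}.$$
The last sum is $O(x^{-\theta}\phi^{-s})$. For $x\le\phi/2$ this follows from $V(x)=O(x^{-\theta})$. For $x>\phi/2$ it follows from
$$V(x)-V(y)\le O\big(\phi^{-\theta}\min\{1,(y-x)/\phi\}+\phi^{-\lambda}\big).$$
Thus $2Z\Delta V(x)\le x^{-\theta}(O(\phi^{-s})-c_1x^{-s})$. This bound is positive only if $x=\Omega(\phi)$, so $\Delta V(x)\le O(\phi^{-\lambda})$ for all $x\ge x_0$.

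Let $\tau\le T$ be the first time at which $X_t<x_0$. Then $V(X_\tau)\ge x_0^{-\theta}$, whereas $\mathrm E[V(X_0)]=O(\phi^{-\theta})$. By (1), $\mathrm E[T]\ge\mathrm E[\tau]=\Omega(\phi^\lambda)$. ∎

## 6 The Number of Runs per Comparison

Instead of changing the operator, a user can make comparisons more reliable. Suppose that a single run has constant noise $0<p<1/2$, and that a comparison takes the majority of an odd number $N$ of independent runs. Define
$$I=-\tfrac12\ln(4pq),\qquad N^*=\frac{2\ln\ln\phi}{I}.$$

**Corollary 2.** *Let $0<\varepsilon<1$ and $\alpha\ge1$ be constants.*

(a) *If $N\ge(1+\varepsilon)N^*$, then ParamHS needs $O(\log^2\phi)$ expected comparisons on every $\alpha$-approximately unimodal landscape.*

(b) *If $N\le(1-\varepsilon)N^*$, then every monotone operator needs at least $\exp((\ln\phi)^{\varepsilon-o(1)})$ expected comparisons on every landscape.*

*Proof.* Let $p_N$ be the error probability of a majority. The probability of exactly $(N+1)/2$ errors and the Chernoff bound give
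$$\frac{\sqrt{p/q}}{N+1}\,e^{-NI}\le p_N\le e^{-NI}.$$

In case (a), $p_N=o(1/\log^2\phi)$. By Lemma 1(b) and Markov's inequality, the noise-free process succeeds from any value within a phase of $O(\log^2\phi)$ iterations with probability at least $1/2$. The noisy process deviates from it during a phase with probability $o(1)$. So the expected number of phases is constant.

In case (b), $\sqrt{p_N}\ln\phi\ge(\ln\phi)^{\varepsilon-o(1)}$, and Theorem 1 applies. ∎

## 7 Conclusions

The polylogarithmic time of ParamHS depends on reliable comparisons. Any constant error probability reduces its advantage over random search to a polylogarithmic factor. On mildly rugged landscapes with little noise, a steeper power law attains $\phi^{\Theta(\sqrt p)}$, and no monotone operator has an exponent of smaller order. On more rugged landscapes the errors can be amplified until every power law is almost linear. About $N^*=\Theta(\log\log\phi)$ runs per comparison are necessary and sufficient to recover a polylogarithmic time.

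These results are asymptotic. For small $p$ they concern very large parameter spaces, so they do not conflict with the experiments in [9]. The constant $\alpha$ in Theorem 4 is large, and it remains open where the behaviour of Theorem 3 ends. It is also open whether Theorem 4 has an analogue for all monotone operators. Our lower bounds do not cover step distributions with gaps or operators that adapt their step size.
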